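# Randomize the Future, Forget the Past: Locally Private Longitudinal Frequency Estimation under Memory Intrusions

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal frequency estimation, each of $n$ users holds a bit that changes at most $k$ times over $d$ periods, and a server continually estimates how many bits equal 1. Ohrimenko, Wirth and Wu (2022) showed that, under pure $\varepsilon$-local differential privacy, the error can grow as $\sqrt k$ rather than $k$. Their randomizer keeps a secret table of noise and a secret count of changes, so one look at its memory destroys its privacy.

We determine the optimal error, within a factor $O(\log d)$, when privacy must also survive $r$ unannounced reads of the client's memory. Up to logarithmic factors it is $\sqrt{Kn}/\varepsilon$, where $K=\min\{d,k^2,k/\varepsilon\}$ for $r=1$, and $K=\min\{d,(k+r)^2\}$ for every $r\ge2$. The square root thus survives one intrusion but not two. If the intruder sees no reports after a single intrusion, there is no asymptotic loss at all. The protocols for one intrusion use a reversible randomizer that spends privacy only on changes, although it never detects or counts them.

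**Keywords:** Local Differential Privacy, Pan-Privacy, Longitudinal Data

## 1 Introduction

Local differential privacy (LDP) lets a server collect statistics without being trusted, because each user perturbs their data on their own device. For a one-time survey, the device can then erase everything. For continual monitoring, it carries state for months, during which it may be shared, backed up or seized.

Erlingsson et al. [11] posed the basic monitoring task.

> **Research Problem:** Each of $n$ users has a bit that changes at most $k$ times in $d$ periods. In every period, estimate how many of the bits are 1.

Their error is linear in $k$. Ohrimenko, Wirth and Wu [15] reduced it to $O(\varepsilon^{-1}\log d\,\sqrt{kn\log(d/\beta)})$, for failure probability $\beta$, which nearly matches the lower bound of Zhou et al. [16]. Their randomizer, FutureRand, draws correlated noise for all $k$ changes in advance, and a counter records how much of it has been used. An intruder who reads this counter at the end can tell the all-zeros input from the all-ones input with certainty.

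Privacy against reads of the memory is called *pan-privacy* [9, 12]. Standard pan-private counters give error linear in $k$, which gives up the gain of FutureRand.

> **Research Question:** Does the $\sqrt k$ error require secret memory? How many intrusions can it survive?

**Our Contributions.** We answer this for every number $r$ of intrusions. For constant $\beta$, and under the non-degeneracy conditions of Theorem 6.1, the optimal error lies between

$$\Omega\Big(\frac1\varepsilon\sqrt{Kn\log\frac{2d}{K}}\Big)\qquad\text{and}\qquad O\Big(\frac1\varepsilon\log\frac{2d}K\cdot\sqrt{Kn\log d}\Big),$$

with $K$ as follows.

| The adversary sees | $K$ |
|---|---|
| The reports only (the setting of [15, 16]) | $k$ |
| One memory state and the reports up to then | $k$ |
| One memory state and all reports | $\min\{d,\ k^2,\ k/\varepsilon\}$ |
| $r\ge2$ memory states and all reports | $\min\{d,\ (k+r)^2\}$ |

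For $1/\varepsilon\le k\le\sqrt d$, the first intrusion multiplies the error by about $\varepsilon^{-1/2}$, and the second restores the linear dependence on $k$. With $\sqrt d$ intrusions, it is nearly optimal to poll each user at one random time, even when $k=1$.

The difficulty in the upper bound is that the client may not store its previous bit. It therefore cannot tell whether the bit has changed, yet periods without a change must cost no privacy. Our randomizer, *SwingRand*, applies a bijection $\Psi^{b}$ to its memory when it reads the bit $b$, and applies $\Psi^{-b}$ after reporting. Equal consecutive bits cancel exactly. For $\Psi$ we use the motion of a pendulum, whose conservation laws bound the privacy loss without a counter.

The lower bounds allow arbitrary clients and biased estimators.

**Organization.** Section 2 defines the model, and Section 3 fixes notation. Section 4 reduces the problem to a randomizer, which Section 5 constructs. Section 6 proves the lower bounds, and Section 7 discusses earlier work. The Appendix contains the deferred proofs.

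## 2 Problem Definition

Let $d$ be a power of 2, let $1\le k\le d$, and let $0<\varepsilon\le1$. User $u$ holds $\mathrm{st}_u\in\{0,1\}^d$, and we set $\mathrm{st}_u[0]=0$. The sequence is *admissible* if $\mathrm{st}_u[t]\ne\mathrm{st}_u[t-1]$ for at most $k$ values of $t$. Let $a[t]=\sum_u\mathrm{st}_u[t]$.

A *client* starts with a random memory $\sigma_0$. At time $t$ it applies a Markov kernel $\Gamma_t$ to $(\sigma_{t-1},\mathrm{st}_u[t])$, obtaining a new memory $\sigma_t$ and a possibly empty report $y_t$. As usual in pan-privacy, this step is atomic. Anything needed later, including past inputs and coins, must be kept in the memory. Memories and reports lie in standard Borel spaces, and we assume exact real computation.

Users may run different clients. They use independent coins and, as in [15], receive no feedback. The server computes $\hat a[t]$ from the reports up to time $t$.

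**Definition 2.1 (Accuracy).** A protocol is $(\alpha,\beta)$-accurate if $\Pr[\max_t|\hat a[t]-a[t]|>\alpha]\le\beta$ for all admissible inputs.

**Definition 2.2 (Privacy).** A random view is *$\varepsilon$-private* if the probability of every event changes by a factor at most $e^\varepsilon$ between any two admissible inputs.

- A client is *$(\varepsilon,r)$-private* if $(y_1,\dots,y_d,(\sigma_s)_{s\in S})$ is $\varepsilon$-private for every $S\subseteq\{0,\dots,d\}$ with $|S|\le r$.
- A client is *$\varepsilon$-forward private* if $(y_1,\dots,y_s,\sigma_s)$ is $\varepsilon$-private for every $s$.

A protocol has either property if all its clients do.

Both notions imply $\varepsilon$-LDP. Choosing $S$ adaptively does not help the intruder. Given its coins, the event that it chooses $S$ and sees a given set of outcomes is determined by the view for $S$, and we can sum over $S$.

**Problem 2.3.** Minimize $\alpha$ over $(\varepsilon,r)$-private, $(\alpha,\beta)$-accurate protocols.

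Unless stated otherwise,

$$K=\begin{cases}\min\{d,k^2,k/\varepsilon\},&r=1,\\ \min\{d,(k+r)^2\},&r\ge2.\end{cases}$$

## 3 Preliminaries

We write $[i..j]=\{i,\dots,j\}$ and $[j]=[1..j]$, and $\log$ has base 2. The notation $x\in e^{\pm c}$ means $e^{-c}\le x\le e^c$. Each occurrence of $\mathrm{Lap}(c)$ is a fresh Laplace variable of scale $c$. Implied constants are absolute and not optimized.

The *dyadic intervals of order $h$* are the sets $[(j-1)2^h+1..j2^h]$ for $j\in[d/2^h]$.

**Observation 3.1.** Let $t_h=2^h\lfloor t/2^h\rfloor$. For every $H\in[0..\log d]$,

$$\mathrm{st}_u[t]=\mathrm{st}_u[t_H]+\sum_{h<H}\big(\mathrm{st}_u[t_h]-\mathrm{st}_u[t_{h+1}]\big).$$

Here $t_{h+1}=t_h-2^h$ if $\lfloor t/2^h\rfloor$ is odd, and $t_{h+1}=t_h$ otherwise.

**Fact 3.2.** Suppose that every sum of at most $m$ of the reals $z_1,\dots,z_M$ has absolute value at most $B$. Then $\sum_jz_j^2\le B^2(2+M/m^2)$.

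*Proof.* The $m$ largest positive terms, or all of them if there are fewer, have squares summing to at most $B^2$. Every other positive term is at most $B/m$. The negative terms are treated in the same way. ∎

## 4 Framework

**Theorem 4.1.** For every $r\ge1$ there is an $(\varepsilon,r)$-private, $(\alpha,\beta)$-accurate protocol with

$$\alpha\in O\Big(\frac1\varepsilon\log\frac{2d}K\cdot\sqrt{Kn\ln\frac{2d}\beta}\Big).$$

There is also an $\varepsilon$-forward private protocol that achieves this bound with $K=k$.

### 4.1 Overview

As in [11, 15], each user samples an order and reports the changes across the dyadic intervals of that order. We make two modifications. Our randomizer receives bits rather than their differences, since the client cannot safely compute a difference. We also stop the hierarchy once it has at most $K$ intervals, and poll users directly at that order.

### 4.2 Client Side

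**Randomizer.** A randomizer is a client for bits $b_1,\dots,b_L$ with at most $k$ changes, where $b_0=0$. Its reports are real, and it has three properties.

> **Property I.** It is $(\varepsilon,r)$-private, or $\varepsilon$-forward private, as required.
>
> **Property II.** There is a known $c_{\rm gap}>0$ such that $\mathbb E\,y_j=c_{\rm gap}(b_j-b_{j-1})$ for all inputs and all $j$.
>
> **Property III.** For an absolute constant $C$, we have $\mathbb E|y_j|^q\le C^qq!$ for all integers $q\ge2$.

**Example 4.2.** Following [9], we can add noise both when a value is stored and when it is released. Let $c=\varepsilon/(2k+2r)$, and let $W_j,W_j'$ be independent $\mathrm{Lap}(1)$ variables. Before step $j$ the memory is $W_j-cb_{j-1}$. Step $j$ reports the memory plus $cb_j+W_j'$.

If that memory is read, the information about step $j$ is equivalent to the pair $(W_j-cb_{j-1},\,W'_j+cb_j)$. Otherwise it is $c(b_j-b_{j-1})+W_j+W_j'$. Between two admissible inputs, these variables shift by at most $c(2r+2k)=\varepsilon$ in total. Hence Properties I–III hold with $c_{\rm gap}=\varepsilon/(2k+2r)$.

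Section 5 proves the following improvement.

**Theorem 4.3 (SwingRand).**

1. If $k\ge1/\varepsilon$, there is an $(\varepsilon,1)$-private randomizer with $c_{\rm gap}\in\Omega(\varepsilon^{3/2}/\sqrt k)$.
2. For every $k$, there is an $\varepsilon$-forward private randomizer with $c_{\rm gap}\in\Omega(\varepsilon/\sqrt k)$.

In every case of Theorem 4.1 with $K<d$, we therefore have a randomizer with $c_{\rm gap}\in\Omega(\varepsilon/\sqrt K)$.

**Client-Side Algorithm.** Let $H=\lceil\log(d/K)\rceil$. The user draws $h$ uniformly from $[0..H]$, announces it, and sets $L=d/2^h$.

- If $h<H$, the user gives $b_j=\mathrm{st}_u[j2^h]$ to the randomizer at time $j2^h$ and reports its output $y_j$. At other times the memory is unchanged.
- If $h=H$, the user announces a uniform $j_u\in[L]$. At time $j_u2^H$ they report $y=\mathrm{st}_u[j_u2^H]+\mathrm{Lap}(1/\varepsilon)$.

**Privacy Guarantee.** The announcements are independent of the data. In the first case, $(b_j)$ has at most $k$ changes, so Property I applies. In the second, the memory is independent of the data and the single report is $\varepsilon$-private.

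### 4.3 Server Side

**Server-Side Algorithm.** The server outputs $\hat a[t]=\sum_uZ_u[t]$. For a user of order $h$, and $j=\lfloor t/2^h\rfloor$,

$$Z_u[t]=(H+1)\cdot\begin{cases}y_j/c_{\rm gap},&h<H\text{ and }j\text{ is odd},\\ (d/2^H)\,y,&h=H\text{ and }j=j_u,\\0,&\text{otherwise.}\end{cases}$$

*Proof of Theorem 4.1.* Observation 3.1 and Property II give $\mathbb EZ_u[t]=\mathrm{st}_u[t]$. The second case has probability at most $2^H/d$, and $d/2^H\le K$. With Property III, this gives

$$\mathbb E|Z_u[t]|^q\le q!\,\big(C'(H+1)/\varepsilon\big)^qK^{q-1}\qquad(q\ge2)$$

for an absolute $C'$. Put $x=\ln(2d/\beta)$. By Bernstein's inequality (Fact A.1) and a union bound, with probability at least $1-\beta$ all errors are $O\big(\frac{H+1}{\varepsilon}(\sqrt{Knx}+Kx)\big)$. If $n\ge Kx$, this is the claimed bound. Otherwise the server outputs 0, with error at most $n\le\sqrt{Knx}$. ∎

## 5 Randomizer

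### 5.1 Overview

SwingRand keeps the angle of a pendulum, drawn from the equilibrium distribution with a small tilt $\tau$. Each step draws a fresh momentum. A change from 0 to 1 runs the pendulum forward for time $\omega$, under a force of strength $\eta$. A change from 1 to 0 runs it backward. The resulting momentum is reported with noise. About once in $\omega^{-2}$ changes, the angle is replaced, and a new *run* begins.

Informally, each change biases its report by about $\eta\tau\omega$. A run whose angle stays hidden leaks only $O(\eta\tau)$, while the run that is intruded upon leaks $O(\eta+\tau)$. With $\eta$ and $\tau$ of order $\varepsilon$, we can afford $1/\varepsilon$ runs. This suggests $\omega^{-2}\approx\varepsilon k$, and a bias of order $\varepsilon^{3/2}/\sqrt k$.

### 5.2 The Pendulum

Fix $\eta,\tau,\omega\in(0,1/10]$, and let $\rho=4\omega^2$. For an angle $\theta\in\mathbb R/2\pi\mathbb Z$ and a momentum $p\in\mathbb R$, let $(\theta(x),p(x))$ solve

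$$\dot\theta=p,\qquad\dot p=\eta\cos\theta,\qquad(\theta(0),p(0))=(\theta,p).$$

Let $\gamma=N(0,1)$, and let $\mu$ be the distribution on angles with density proportional to $e^{\eta\sin\theta}$. Since $\int\cos\theta\,d\mu=0$, the measure $\nu=(1+\tau\cos\theta)\mu$ is also a distribution.

**Fact 5.1.** For $|x|\le\omega$, the following hold.

1. The time-$x$ map is a bijection that conserves $p^2/2-\eta\sin\theta$ and preserves $\mu\otimes\gamma$.
2. The solution started at $(\theta,-p)$ is $(\theta(-x),-p(-x))$.
3. $|p(x)-p|\le\eta|x|$ and $|\theta(x)-\theta-px|\le\eta x^2/2$, with angles lifted to $\mathbb R$.
4. $|\partial p(x)/\partial p-1|\le\eta\omega^2$.

*Proof.* The energy has derivative zero and the vector field has divergence zero, which gives (1). Items (2) and (3) follow directly from the equations. For (4), let $M$ be the maximum of the left side over $|x|\le\omega$. Differentiating the equations in $p$ gives $|\partial\theta(x)/\partial p|\le(1+M)|x|$, and then $M\le\eta(1+M)\omega^2/2$. ∎

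Let $P$ be the Markov kernel that takes $\theta$ to $\theta(\omega)$, with $p\sim\gamma$. Define

$$\pi=\sum_{i\ge0}\rho(1-\rho)^i\,\nu P^i.$$

### 5.3 The Algorithm

The memory is a tuple $z=(\theta,\theta',p,\xi)$ of two angles, a momentum and a bit. Define

$$\Psi(\theta,\theta',p,0)=(\theta(\omega),\theta',p(\omega),0),\qquad\Psi(\theta,\theta',p,1)=(\theta',\theta,p,1).$$

This is a bijection, and it preserves $\mathfrak m=\mu\otimes\mu\otimes\gamma\otimes\mathrm{Bernoulli}(\rho)$.

> **Algorithm 1: SwingRand.** Only $z$ is kept between steps.
>
> **Open$(\theta,b)$:** Draw $\theta'\sim\nu$, $p\sim\gamma$ and $\xi\sim\mathrm{Bernoulli}(\rho)$ independently. Set $z\leftarrow\Psi^{-b}(\theta,\theta',p,\xi)$.
>
> **Initialization:** Draw $\theta_0\sim\pi$ and call Open$(\theta_0,0)$.
>
> **Step $j$:** Let $(\theta_j,\cdot,p_j,\cdot)=\Psi^{b_j}(z)$. Report $y_j=p_j+\mathrm{Lap}(1)$. Call Open$(\theta_j,b_j)$.

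In effect, step $j$ applies $\Psi^{v_j}$, where $v_j=b_j-b_{j-1}$, to the angle $\theta_{j-1}$ and three fresh variables.

**Lemma 5.2.** The density of $\pi$ with respect to $\mu$ lies in $[1-\tau,1+\tau]$. SwingRand has Properties II and III, with $c_{\rm gap}\ge\eta\tau\omega/5$.

**Lemma 5.3.** Fix an admissible input and $j\in[0..L]$. If $k\ge1/\varepsilon$, $\eta=\tau=\varepsilon/30$ and $\omega=1/(10\sqrt{k\varepsilon})$, then:

(a) $(p_1,\dots,p_j,\theta_j)$ has density in $e^{\pm6\eta}$ with respect to $\gamma^{j}\otimes\mu$.

(b) If the algorithm is continued from Open$(\theta,b_j)$ for any fixed $\theta$, then $(p_{j+1},\dots,p_L)$ has density in $e^{\pm6\eta}$ with respect to $\gamma^{L-j}$.

If instead $\omega=1/(10\sqrt k)$, then for any $\eta,\tau\in(0,1/10]$:

(c) The density in (a) lies in $e^{\pm3\tau}$.

Both lemmas are proved in Appendix A.1.

*Proof of Theorem 4.3.* For part 1, use the first choice of parameters in Lemma 5.3. Suppose that the intruder reads the memory $z$ after step $j$. We compare its view with a law that does not depend on the input.

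The density of $\nu$ with respect to $\mu$ is in $e^{\pm2\eta}$, and $\Psi$ preserves $\mathfrak m$. By (a), the tuple $(p_1,\dots,p_j,z)$ therefore has density in $e^{\pm8\eta}$ with respect to $\gamma^j\otimes\mathfrak m$.

If $j<L$, condition on this tuple. Then $p_{j+1}$ is within $\eta\omega$ of the momentum stored in $z$. So $y_{j+1}$ has density in $e^{\pm\eta}$ with respect to the law of that stored momentum plus $\mathrm{Lap}(1)$. The angle $\theta_{j+1}$ is determined by $z$ and the input. By (b), the tuple $(p_{j+2},\dots,p_L)$ has density in $e^{\pm6\eta}$, and it is conditionally independent of $y_{j+1}$.

Thus $(p_1,\dots,p_j,z,y_{j+1},p_{j+2},\dots,p_L)$ has density in $e^{\pm15\eta}$ with respect to a law independent of the input. It is $30\eta=\varepsilon$-private, and the view is obtained from it by adding independent noise. Lemma 5.2 gives $c_{\rm gap}\in\Omega(\varepsilon^2/\sqrt{k\varepsilon})$.

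For part 2, take $\eta=1/10$, $\tau=\varepsilon/10$ and $\omega=1/(10\sqrt k)$. By (c) and the same reasoning, $(p_1,\dots,p_j,z)$ has density in $e^{\pm5\tau}$, so it is $\varepsilon$-private. Lemma 5.2 gives $c_{\rm gap}\in\Omega(\varepsilon/\sqrt k)$. ∎

## 6 Lower Bound

**Theorem 6.1.** There is an absolute constant $C_0$ with the following property. Suppose that $r\ge1$, $d\ge16$, $K/\varepsilon^2\ge C_0$ and $n\ge K\varepsilon^{-2}\ln(2d/K)$. Then every $(\varepsilon,r)$-private, $(\alpha,1/10)$-accurate protocol has

$$\alpha\in\Omega\Big(\frac1\varepsilon\sqrt{Kn\ln\frac{2d}K}\Big).$$

The condition on $n$ says that the displayed expression is at most the trivial error $n$.

### 6.1 Overview

A *test family* consists of a set $T\subseteq[d]$ with $|T|\ge16$, and distributions $Q$ and $(Q_t)_{t\in T}$ on admissible sequences. For every $t\in T$ we require

$$\mathbb E_{Q_t}\mathrm{st}[t]\ge\mathbb E_Q\mathrm{st}[t]+\tfrac12,\qquad\mathbb E_{Q_t}\mathrm{st}[t']\le\mathbb E_Q\mathrm{st}[t']\quad(t'\in T,\ t'<t).$$

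Let $\chi^2_{u,t}$ be the $\chi^2$-divergence of the law of user $u$'s first $t$ reports under $Q_t$ from their law under $Q$. The *information* of the family is the average of $\chi^2_{u,t}$ over $u\in[n]$ and $t\in T$.

The *threshold family* has $T=[d]$. Its $Q$ is the point mass at the zero sequence, and its $Q_t$ is the point mass at $\mathbf 1_{[t..d]}$.

**Lemma 6.2.** Suppose that a test family has information at most $J$, where $J\le1/640$ and $n\ge(\ln|T|)/J$. If the protocol is $(\alpha,1/10)$-accurate, then $\alpha>\sqrt{n\ln|T|/(640J)}$.

This is a variant of Fano's inequality, proved in Appendix A.2. The intrusions enter through the next three lemmas.

**Lemma 6.3.** If $r=1$, $k\ge2$ and $d\ge16$, some test family has information $O(\varepsilon^2/K)$ and $\ln|T|\in\Omega(\ln(2d/K))$.

**Lemma 6.4.** If $r\ge2$ and $k\ge2$, the threshold family has information $O(\varepsilon^2/k^2+\varepsilon^2/d)$.

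**Lemma 6.5.** If $r\ge5$, the threshold family has information $O(\varepsilon^2/r^2+\varepsilon^2(\log d)/d)$.

*Proof of Theorem 6.1.* We claim that, for an absolute $C\ge1$, some test family has information at most

$$J=\frac{C\varepsilon^2\ln|T|}{K\ln(2d/K)}.$$

If $K\le64$, use the threshold family, whose information is at most $(e^\varepsilon-1)^2$. If $K>64$ and $r=1$, use Lemma 6.3. If $K>64$ and $r\ge2$, then $\max\{k,r\}\ge5$. Use Lemma 6.4 when $k\ge r$, and Lemma 6.5 otherwise. These suffice because $K\ln(2d/K)\in O(\min\{d,(k+r)^2\ln d\})$.

Since $\ln|T|\le\ln K+\ln(2d/K)$, we have $J\le C\varepsilon^2(1+\log K)/K\le2C\varepsilon/\sqrt K$. This is at most $1/640$ when $C_0$ is large. Also $n\ge(\ln|T|)/J$ by assumption, so Lemma 6.2 applies. ∎

**Notation.** In the remaining proofs, fix a client and write $y=(y_1,\dots,y_d)$. Unsubscripted expectations refer to its execution on the zero sequence, and statements about densities hold almost surely.

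Let $\kappa=\lfloor k/2\rfloor$ and $\bar\varepsilon=e^\varepsilon-1\le1.72\,\varepsilon$. If $|A|\le\kappa$, then $\mathbf 1_A$ is admissible. Let $1+F_A(y)$ be the density of $y$ on input $\mathbf 1_A$ with respect to its law on the zero sequence. Privacy gives $|F_A|\le\bar\varepsilon$.

### 6.2 One Intrusion

The possibility of one intrusion forces $F$ to be additive across time, up to second order in $\varepsilon$.

*Proof of Lemma 6.3.* Let $A\subseteq[s]$ and $B\subseteq[s+1..d]$, with $|A\cup B|\le\kappa$. We first show that

$$|F_{A\cup B}-F_A-F_B|\le\bar\varepsilon^{\,2}.\tag{1}$$

Let $f_A$ be the density of $(y_1,\dots,y_s,\sigma_s)$ on input $\mathbf 1_A$. Let $f_B$ be the density of $(y,\sigma_s)$ on input $\mathbf 1_B$. Both are taken with respect to the zero input, and both lie in $e^{\pm\varepsilon}$.

Given $\sigma_s$, the later reports depend only on the later inputs. Hence $(y,\sigma_s)$ has density $f_A$ on input $\mathbf 1_A$, and density $f_Af_B$ on input $\mathbf 1_{A\cup B}$. It follows that $F_{A\cup B}-F_A-F_B=\mathbb E[(f_A-1)(f_B-1)\mid y]$, which proves (1).

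Now set

$$m=\Big\lfloor\min\Big\{\frac1\varepsilon,\kappa,\frac{\sqrt d}4\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\min\Big\{\frac\kappa m,\frac d{16m^2}\Big\}\Big\rfloor,\qquad\Delta=\Big\lfloor\frac d{m^2\ell}\Big\rfloor.$$

Then $m,\ell\ge1$, $m\ell\le\kappa$ and $\Delta\ge16$. Moreover $m^2\ell\in\Theta(\min\{k/\varepsilon,k^2,k\sqrt d,d\})=\Theta(K)$. Divide an initial segment of $[d]$ into $m^2$ consecutive *blocks*, each made of $\ell$ *cells* of length $\Delta$.

For each $y$ and each block $j$, let $z_j(y)$ be a value of largest magnitude among the $F_A(y)$ with $A$ inside the block and $|A|\le\ell$. By repeated use of (1), any sum of at most $m$ of the $z_j$ has magnitude at most $\bar\varepsilon+m\bar\varepsilon^{\,2}\le6\varepsilon$. Fact 3.2 gives $\sum_jz_j^2\le108\varepsilon^2$. So there is a block $j$ for which $\mathbb Ez_j^2$, averaged over the users, is at most $108\varepsilon^2/m^2$.

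Let $T$ be this block. Under $Q$, the input is $\mathbf 1_A$, where $A$ contains an independent uniform time $U_i$ from each cell $i$. Let $Q_t$ be $Q$ conditioned on $t\in A$. This is a test family, and $\ln|T|\ge\ln\Delta\in\Omega(\ln(2d/K))$.

By data processing, and because $1+\mathbb E_QF_A\ge1/e$,

$$\chi^2_{u,t}\le e\,\mathbb E\big[(\mathbb E_{Q_t}F_A-\mathbb E_QF_A)^2\big].$$

For fixed $y$, the variables $\mathbb E_Q[F_A\mid U_i]-\mathbb E_QF_A$ are projections of $F_A$ onto mutually orthogonal subspaces. Therefore

$$\frac1{|T|}\sum_{t\in T}(\mathbb E_{Q_t}F_A-\mathbb E_QF_A)^2=\frac1\ell\sum_{i=1}^\ell\mathrm{Var}_Q\big(\mathbb E_Q[F_A\mid U_i]\big)\le\frac{z_j^2}\ell.$$

The information is thus $O(\varepsilon^2/(m^2\ell))=O(\varepsilon^2/K)$. ∎

### 6.3 Two Intrusions

Let $r\ge2$. Compare $\mathbf 1_{[t..d]}$ with the zero sequence, with intrusions at times $t-1$ and $t$. The triple $(\sigma_{t-1},\sigma_t,y_t)$ has a density $R_t\in e^{\pm\varepsilon}$. The law of $\sigma_{t-1}$ is the same on both inputs, so $R_t$ is the density of $\Gamma_t(\sigma_{t-1},1)$ with respect to $\Gamma_t(\sigma_{t-1},0)$. By induction on time, the entire execution on any input $\mathbf 1_A$ has density $R_A=\prod_{t\in A}R_t$.

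Let $\mathcal F_s$ be generated by all of $y$ together with $\sigma_0,\dots,\sigma_s$. For an interval $I=[s+1..s']$, define

$$V_I=(\sigma_s,\sigma_{s'},(y_t)_{t\in I}),\qquad\Lambda_I^A=\mathbb E[R_{A\cap I}\mid V_I].$$

Suppose that intervals $I_1,\dots,I_q$ partition $[s+1..d]$, and condition on $\mathcal F_s$ and all the $V_{I_i}$. By the Markov property, the remaining memories in different intervals are independent, and the law of those in $I_i$ depends only on $V_{I_i}$. Hence, for $A\subseteq[s+1..d]$,

$$\mathbb E[R_A\mid\mathcal F_s,V_{I_1},\dots,V_{I_q}]=\prod_{i}\Lambda^A_{I_i}.\tag{2}$$

We also need the following lemma, proved in Appendix A.2.

**Lemma 6.6.** Let $X_1,\dots,X_d\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $Y_s=\sum_{t>s}X_t$. Let $0\le\zeta\le6$. If $\mathbb E[e^{iY_s}\mid\mathcal F_s]\in e^{\pm\zeta}$ for $i\in\{1,2\}$ and all $s\in[0..d]$, then $|\mathbb E[Y_0\mid\mathcal F_0]|\in O(\zeta)$.

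*Proof of Lemma 6.4.* If $|A\cap I|\le\kappa$, then $\Lambda_I^A$ is the density of $V_I$ on an admissible input. Two intrusions reveal $V_I$, so $\Lambda_I^A\in e^{\pm\varepsilon}$. Choosing intervals that each contain at most $\kappa$ elements of $A$, we obtain from (2) that

$$\mathbb E[R_A\mid\mathcal F_s]\in e^{\pm\varepsilon(1+|A|/\kappa)}\qquad\text{for every }A\subseteq[s+1..d].\tag{3}$$

Let $w=w(y)$ be a nonnegative vector with $\|w\|_1\le\kappa$ and $\|w\|_2\le1$. Put $X_t=w_t(R_t-1)/2$. For $i\in\{1,2\}$, form a random set $A$ by including each $t>s$ independently with probability $iw_t/2$. Then

$$\mathbb E_AR_A=\prod_{t>s}(1+iX_t),\qquad\mathbb E_Ae^{\varepsilon|A|/\kappa}\le e^{\kappa(e^{\varepsilon/\kappa}-1)}\le e^{2\varepsilon},\qquad\mathbb E_Ae^{-\varepsilon|A|/\kappa}\ge e^{-\varepsilon}.$$

Averaging (3) over $A$ gives $\mathbb E[\prod_{t>s}(1+iX_t)\mid\mathcal F_s]\in e^{\pm3\varepsilon}$.

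For $x\ge e^{-1}-1$ we have $x-x^2\le\ln(1+x)\le x$. Also $\sum_t(iX_t)^2\le\bar\varepsilon^{\,2}\le3\varepsilon$. So Lemma 6.6 applies with $\zeta=6\varepsilon$. Since $F_{\{t\}}=\mathbb E[R_t-1\mid y]$, it yields

$$\Big|\sum_tw_tF_{\{t\}}\Big|\in O(\varepsilon).$$

Let $\kappa'=\min\{\kappa,\sqrt d\}$. Every nonnegative $w$ with $\|w\|_2=\kappa'/\sqrt d$ is allowed above. Take $w$ proportional to the positive part of the vector $(F_{\{t\}})_t$, and then to its negative part, omitting a part that is zero. This gives $\sum_tF_{\{t\}}^2\in O(\varepsilon^2d/\kappa'^2)$.

Finally, $\mathbf 1_{[t..d]}$ and $\mathbf 1_{\{t\}}$ agree up to time $t$, so $\chi^2_{u,t}\le\mathbb EF_{\{t\}}^2$. ∎

### 6.4 Many Intrusions

We reveal the memories in dyadic order and bound the information added at each level.

*Proof of Lemma 6.5.* Write $\Lambda_I=\Lambda_I^{[d]}$. The all-ones sequence is admissible. By (2) with $s=0$, every partition of $[d]$ into at most $r-1$ intervals satisfies

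$$\Big|\sum_I\ln\Lambda_I\Big|\le\varepsilon.\tag{4}$$

For a dyadic interval $I$ with halves $I'$ and $I''$, define $D_I=\ln(\Lambda_{I'}\Lambda_{I''}/\Lambda_I)$. Equation (2) and the tower property give $\mathbb E[\Lambda_{I'}\Lambda_{I''}\mid V_I]=\Lambda_I$. Hence $\mathbb Ee^{D_I}=1$.

Let $m=\lfloor(r-2)/3\rfloor\ge1$, and take at most $m$ dyadic intervals of the same order $h\ge1$. Together with the gaps between them, they partition $[d]$. Halving each chosen interval gives a second partition, with at most $3m+1\le r-1$ parts. Subtracting the two instances of (4) shows that the sum of the chosen $D_I$ has magnitude at most $2\varepsilon$. Applying Fact 3.2 at every order,

$$\sum_ID_I^2\le4\varepsilon^2\big(2\log d+d/m^2\big).\tag{5}$$

Since $\Lambda_{\{t\}}=R_t$, the definitions telescope to

$$\sum_t\ln R_t=\ln\Lambda_{[d]}+\sum_ID_I.$$

Let $\psi(x)=e^x-1-x$. Each summand $Z$ in this identity satisfies $\mathbb Ee^Z=1$, and so $-\mathbb EZ=\mathbb E\psi(Z)$. Thus

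$$\sum_t\mathbb E\psi(\ln R_t)=\mathbb E\psi(\ln\Lambda_{[d]})+\sum_I\mathbb E\psi(D_I).$$

All arguments lie in $[-2,2]$, where $\psi(x)$, $x^2$ and $(e^x-1)^2$ agree up to constant factors. By (4) and (5),

$$\sum_t\mathbb E(R_t-1)^2\in O(\varepsilon^2\log d+\varepsilon^2d/r^2).$$

Data processing gives $\chi^2_{u,t}\le\mathbb E(R_t-1)^2$, which completes the proof. ∎

## 7 Related Works

**Longitudinal Data.** Dyadic aggregation originates in the central model [5, 8]. Erlingsson et al. [11] and Ohrimenko, Wirth and Wu [15] developed the local framework that Section 4 adapts. The parameter $c_{\rm gap}$ and the goal of correlating noise online come from [15], whose randomizer builds on that of Bun, Nelson and Stemmer [4]. Zhou et al. [16] proved the lower bound $\Omega(\varepsilon^{-1}\sqrt{kn\log(d/k)})$ without intrusions. Lemma 6.2 follows the standard method for local lower bounds [2, 7].

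**Pan-Privacy.** Dwork et al. [9] introduced pan-privacy for a curator, and separated one intrusion from two for density estimation. Their algorithms use noisy initial states, noise at release time, and modular counters. Example 4.2 is a direct use of these ideas, and our nearly uniform angle is a relative of their counters. Mir et al. [14] gave further algorithms and lower bounds.

Amin, Joseph and Mao [1] showed that, when one stream element is protected, pure pan-privacy against two intrusions is equivalent to sequentially interactive LDP. Section 6.3 starts from their observation that adjacent intrusions force each transition to be private. In their setting, intrusions beyond the second cost nothing. Here the whole sequence is protected, and the error continues to grow with $r$.

**Local Pan-Privacy.** The closest model is that of Feldman, McMillan, Rothblum and Talwar [12], whose intruder reads every memory state of a client. For $\varepsilon=1$, they prove error $\Omega(\sqrt{nd})$ for counting the users whose stream is not identically zero. They then avoid this loss with public-key cryptography. They note that a single intrusion makes their problem easier, but focus on continual intrusion. To our knowledge, the dependence of longitudinal tracking on the number of intrusions has not been studied before.

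**Approximate Privacy.** Without intrusions, approximate privacy gives essentially no more accuracy than pure privacy in the non-interactive local model [4]. Intrusions change this. Use Gaussian noise in Example 4.2, and fix the intrusion times. The shift in the view has Euclidean norm at most $c\sqrt{4k+2r}$. The Gaussian mechanism [10] then gives $(\varepsilon,\delta)$-privacy with $K\in O((k+r)\ln(2/\delta))$. For $r\ge2$ and large $d$, Theorem 6.1 shows that pure privacy requires $K$ of order $(k+r)^2$.

**Techniques.** The kernel $P$ is the exact form of Hamiltonian Monte Carlo [6]. SwingRand uses it to publish the momenta that a sampler would discard. The stopping argument for Lemma 6.6 is of the kind used for the John–Nirenberg inequality [13].

## A Appendix

**Fact A.1 (Bernstein [3]).** Let $Z_u$ be independent, with $\sum_u\mathbb E|Z_u|^q\le q!\,vc^{q-2}/2$ for all integers $q\ge2$. Then $|\sum_u(Z_u-\mathbb EZ_u)|\le\sqrt{2vx}+cx$ with probability at least $1-2e^{-x}$.

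**Fact A.2 (Hoeffding [3]).** A sum of $n$ independent bits exceeds its mean by $x$ or more with probability at most $e^{-2x^2/n}$. The same bound holds for the lower tail.

**Fact A.3 (Paley–Zygmund).** If $Z>0$ has finite variance, then $\Pr[Z>\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$.

### A.1 Proofs for Section 5

*Proof of Lemma 5.2.* By Fact 5.1, the map $(\theta,p)\mapsto(\theta(\omega),-p(\omega))$ is an involution that preserves $\mu\otimes\gamma$. So $P$ is a self-adjoint Markov operator on $L^2(\mu)$. The same is true of

$$G=\sum_{i\ge0}\rho(1-\rho)^iP^i=(\mathrm{Id}+\mathcal D)^{-1},\qquad\text{where }\ \mathcal D=\frac{1-\rho}\rho(\mathrm{Id}-P)\succeq0.$$

The density of $\pi$ is $1+\tau G\cos$, which lies in $[1-\tau,1+\tau]$.

*Properties II and III.* If $v_j=0$, then $\theta_j=\theta_{j-1}$ and $p_j\sim\gamma$. If $v_j=\pm1$, then by Fact 5.1(2) the angle moves according to $P$ with probability $1-\rho$. Otherwise it is redrawn from $\nu$. Since $\pi=(1-\rho)\pi P+\rho\nu$, every $\theta_j$ has law $\pi$, whatever the input.

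Let $g(\theta)=\mathbb E_{p\sim\gamma}\,p(\omega)$. Fact 5.1(2) gives $\mathbb E_{p\sim\gamma}\,p(-\omega)=-g(\theta)$. Therefore $\mathbb Ey_j=c_{\rm gap}v_j$, with

$$c_{\rm gap}=(1-\rho)\int g\,d\pi.$$

Property III holds because $p_j$ is within $\eta\omega$ of a standard Gaussian.

*Size of $c_{\rm gap}$.* Invariance of $\mu\otimes\gamma$ gives $\int g\,d\mu=0$. Hence $\int g\,d\pi=\tau\langle G\cos,g\rangle$, with the inner product of $L^2(\mu)$.

We have $g(\theta)=\eta\int_0^\omega\mathbb E_p\cos\theta(x)\,dx$. For $0\le x\le\omega$, Fact 5.1(3) gives $\mathbb E_p|\theta(x)-\theta|\le x\sqrt{2/\pi}+\eta x^2/2\le x$. So $|g-\eta\omega\cos|\le\eta\omega^2/2$. Since $|G\cos|\le1$,

$$\int g\,d\pi\ge\eta\tau\omega\big(\langle G\cos,\cos\rangle-\omega/2\big).$$

When $(\theta,p)\sim\mu\otimes\gamma$, each $p(x)$ is standard Gaussian. Thus

$$\langle(\mathrm{Id}-P)\cos,\cos\rangle=\tfrac12\mathbb E\big(\cos\theta(\omega)-\cos\theta\big)^2\le\tfrac12\mathbb E\Big(\int_0^\omega p(x)\,dx\Big)^2\le\frac{\omega^2}2.$$

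It follows that $\langle\mathcal D\cos,\cos\rangle\le1/8$. Also $G\succeq\mathrm{Id}-\mathcal D$, and $\langle\cos,\cos\rangle\ge e^{-2\eta}/2\ge0.4$. Altogether,

$$c_{\rm gap}\ge0.96\,(0.4-0.125-0.05)\,\eta\tau\omega\ge\eta\tau\omega/5.\qquad∎$$

*Proof of Lemma 5.3.* Among the steps under consideration, condition on the bits $\xi$ of those with $v_i\ne0$. Call such a step a *swing* if $\xi=0$, and a *swap* if $\xi=1$. The $N$ swaps divide the swings into $N+1$ runs, possibly empty, of lengths $\ell_0,\dots,\ell_N$. These lengths sum to at most $k$.

Every step other than a swing emits an independent standard Gaussian momentum. Every run after the first starts at an independent angle with law $\nu$. The conditional density is therefore a product over the runs. We bound the factor for a run of length $\ell$ in three situations.

*(i) The initial angle has law $f\mu\in\{\pi,\nu\}$.* Consider the map from the initial angle and the drawn momenta to the final angle and the emitted momenta. By Fact 5.1(1), it is a bijection that preserves $\mu\otimes\gamma^\ell$. So the final angle and the emitted momenta have joint density $f(\Theta)$, where $\Theta$ is the initial angle as a function of them. This density lies in $e^{\pm2\tau}$, and remains there if the final angle is integrated out.

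*(ii) The initial angle has law $\nu$, and the final angle $\theta$ is integrated out.* By (i), the density is $1+\tau\int\cos\Theta\,d\mu(\theta)$. Run the swings backward and apply Fact 5.1(3). This gives

$$|\Theta-(\theta-\varphi)|\le\ell\eta\omega^2/2,\qquad\varphi=\omega\sum_iv_ip_i,$$

where the sum is over the run. The shift $\varphi$ may be arbitrarily large, but it does not depend on $\theta$. Pairing antipodal angles,

$$\Big|\int\cos(\theta-\varphi)\,d\mu\Big|\le\frac{\int|\sinh(\eta\sin\theta)|\,d\theta}{\int\cosh(\eta\sin\theta)\,d\theta}\le\eta.$$

Thus $|\int\cos\Theta\,d\mu|\le\min\{1,\eta(1+\ell\omega^2)\}$, and the density lies in $e^{\pm2\eta\tau(1+\ell\omega^2)}$.

*(iii) The initial angle is fixed, and only the momenta are observed.* Fix the angle $\theta$ before a swing, and let $(\tilde\theta,\tilde p)$ be the result of the swing. By Fact 5.1(4), the map $p\mapsto\tilde p$ is an increasing diffeomorphism of $\mathbb R$, with derivative in $e^{\pm2\eta\omega^2}$. In particular, the emitted momenta determine all angles of the run. By conservation of energy, the density of $\tilde p$ with respect to $\gamma$ is

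$$\frac{e^{(\tilde p^2-p^2)/2}}{\partial\tilde p/\partial p}=\frac{e^{\eta(\sin\tilde\theta-\sin\theta)}}{\partial\tilde p/\partial p}.$$

The numerators telescope along the run. So its density lies in $e^{\pm(2\eta+2\eta\omega^2\ell)}$.

*Parts (a) and (b).* For (a), use (i) on the first and last runs and (ii) on the others. For (b), use (iii) on the first run and (ii) on the others. In both cases the conditional density lies in $e^{\pm B}$, where

$$B=4\eta+2\eta\omega^2\ell_0+2\eta^2(N+k\omega^2).$$

We now average over the bits $\xi$. Since $\Pr[\ell_0\ge i]\le(1-\rho)^i$, the variable $\rho\ell_0$ is stochastically dominated by a unit exponential. Hence $\mathbb Ee^{\eta\rho\ell_0}\le1/(1-\eta)\le e^{2\eta}$. The variable $N$ is dominated by $\mathrm{Binomial}(k,\rho)$, so $\mathbb Ee^{4\eta^2N}\le e^{8\eta^2k\rho}$.

Using Cauchy–Schwarz, $\rho=4\omega^2$ and $\eta k\rho=1/750$, we obtain

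$$\mathbb Ee^B\le\exp\big(4\eta+2\eta^2k\omega^2+\eta+4\eta^2k\rho\big)\le e^{6\eta}.$$

By Jensen's inequality, $\mathbb Ee^{-B}\ge1/\mathbb Ee^B\ge e^{-6\eta}$.

*Part (c).* Use (i) on every run, so that $B=2\tau(N+1)$. Now $k\rho=1/25$, and so $\mathbb Ee^B\le e^{2\tau+4\tau k\rho}\le e^{3\tau}$. The lower bound again follows from Jensen's inequality. ∎

### A.2 Proofs for Section 6

*Proof of Lemma 6.2.* Let $\lambda=\sqrt{\ln|T|/(10nJ)}\le1$, and suppose that $\alpha\le\lambda n/8$. Under $\Pr_0$, the inputs are independent samples from $Q$. Under $\Pr_t$, they are independent samples from $(1-\lambda)Q+\lambda Q_t$.

Let $E_t$ be the event that $t$ is the first element of $T$ for which

$$\hat a[t]-n\,\mathbb E_Q\mathrm{st}[t]>\lambda n/4.$$

These events are disjoint. Each $E_t$ depends only on the server's coins and the reports up to time $t$.

Under $\Pr_t$, the event $E_t$ occurs if three conditions hold:

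- all estimates have error at most $\alpha$;
- $a[t]$ is less than $\lambda n/8$ below its mean;
- each $a[t']$, for $t'\in T$ with $t'<t$, is less than $\lambda n/8$ above its mean.

By Fact A.2, each of these deviations has probability at most $e^{-\lambda^2n/32}=|T|^{-1/(320J)}\le|T|^{-2}$. So $\Pr_t[E_t]\ge1-\frac1{10}-\frac1{16}>0.8$.

Let $\mathrm{KL}_t$ be the Kullback–Leibler divergence of $\Pr_t$ from $\Pr_0$ on the reports up to time $t$. Independence and the inequality $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}_t\le\lambda^2\sum_u\chi^2_{u,t}$. The average of $\mathrm{KL}_t$ over $T$ is thus at most $0.1\ln|T|$.

On the other hand, data processing gives $\mathrm{KL}_t\ge0.8\ln(1/\Pr_0[E_t])-\ln2$. Since $\sum_t\Pr_0[E_t]\le1$, convexity shows that the average is at least $0.8\ln|T|-\ln2\ge0.55\ln|T|$. This contradiction proves that $\alpha>\lambda n/8$. ∎

*Proof of Lemma 6.6.* Write $\mathbb E_s$ for expectation given $\mathcal F_s$. Jensen's inequality gives $\mathbb E_0Y_0\le\zeta$. For the other direction, let

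$$M=\max_s\ \operatorname{ess\,sup}\ \mathbb E_s[-Y_s]\in[0,d].$$

Fix $s$. Let $t^*$ be the first $t>s$ with $X_{s+1}+\dots+X_t\le-13$, or $d$ if there is none. Put $Z=Y_s-Y_{t^*}$, so that $Z\ge-14$.

By splitting according to the value of $t^*$, the hypothesis also holds at this stopping time. Since $e^{iY_s}=e^{iZ}e^{iY_{t^*}}$, we get $\mathbb E_se^{iZ}\in e^{\pm2\zeta}$ for $i=1,2$. Therefore

$$\mathbb E_s(1-e^Z)\le2\zeta,\qquad\mathbb E_s(e^Z-1)^2\le e^{2\zeta}-2e^{-2\zeta}+1\in O(\zeta).$$

For $z\ge-14$ we have $-z\le1-e^z+C(e^z-1)^2$, with an absolute $C$. It follows that $\mathbb E_s[-Z]\le C'\zeta$, with an absolute $C'$.

By Fact A.3, the event $e^Z>\frac12\mathbb E_se^Z$ has conditional probability at least $e^{-6\zeta}/4\ge c$, where $c=e^{-36}/4$. On this event $Z>-2\zeta-\ln2>-13$, so $t^*=d$ and $Y_{t^*}=0$. Elsewhere $\mathbb E[-Y_{t^*}\mid\mathcal F_{t^*}]\le M$. Consequently,

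$$\mathbb E_s[-Y_s]\le C'\zeta+(1-c)M.$$

This holds for every $s$, so $M\le C'\zeta/c\in O(\zeta)$. ∎
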